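# PACKING A WARM START INTO SINGLE VECTORS: AN OPTIMAL LANCZOS METHOD FOR REFINING DOMINANT EIGENSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many matrix-vector products are needed to improve an accurate approximation of the dominant $k$-dimensional eigenspace of a symmetric matrix by a prescribed factor. The count is an explicit function of the wanted eigenvalues. It is a worst case over large dimensions and over unwanted spectra in a known interval. In exact arithmetic, the single-vector Lanczos method attains it once the given subspace has been packed into a starting vector and a rank-$k$ update of the matrix. This upper bound requires the error of the warm start to lie below a stated threshold, but it allows multiple eigenvalues and is independent of the dimension. The lower bound applies to all adaptive randomized algorithms. Dividing the work among independent Lanczos runs attains the optimal number of parallel rounds as well. Without the update, packing is impossible for a multiple eigenvalue, and its worst-case cost is unbounded as two wanted eigenvalues merge.

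**Key words.** Eigenvalue decomposition, warm start, Lanczos method, block algorithms, matrix-vector complexity

**AMS subject classification.** 65F15, 15A18, 68Q17, 30J10

## 1. Introduction

Many algorithms for matrix completion, robust principal component analysis and semidefinite programming compute dominant eigenspaces of a sequence of nearby matrices. Each eigenspace is a good initial guess for the next, and the eigensolver only has to refine it.

This setting motivates the Gauss-Newton method of Liu, Wen and Zhang [8]. They point to two weaknesses of Krylov subspace methods. One is limited concurrency. The other is that nobody knows an efficient way to compress a given subspace into a vector $v$ so that $\mathcal K_p(A,v)=\mathrm{span}\{v,Av,\dots,A^{p-1}v\}$ recovers it. Block algorithms, including theirs and the block Lanczos method of [7], accept the subspace as it is, and then spend $k$ products on every step.

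Restarting from a combination of Ritz vectors is an old idea [13], whose success depends delicately on the coefficients [10]. Thick restarting [18] keeps a subspace exactly, but needs its residual to have rank one. This fails in general once the matrix has changed; see also [17]. Bounds for block Krylov spaces with a given starting block appear in [4].

The closest complexity results concern random starts. Meyer, Musco and Musco [9] showed that single-vector Lanczos competes with block Lanczos, at the price of logarithms of the dimension and of the smallest gap between wanted eigenvalues. Extensions to small blocks are given in [2, 5, 14]. In [9] and [6], a small random perturbation of the matrix separates clustered eigenvalues. Lower bounds for cold starts are proved in [1, 15, 19]. These results do not say what a warm start is worth. We ask:

*What is the least cost of refining a given approximate eigenspace, and is a block method needed to attain it?*

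### 1.1. The Refinement Model

Let $A\in\mathbb R^{n\times n}$ be symmetric. We assume that an interval containing the unwanted eigenvalues is known, and normalize it so that
$$\lambda_1\ge\dots\ge\lambda_k>1\ge\lambda_{k+1}\ge\dots\ge\lambda_n\ge-1 .$$
The accuracy of a $k$-dimensional subspace $\mathcal Z$ is measured by its trace error
$$\mathrm{err}_A(\mathcal Z)=\lambda_1+\dots+\lambda_k-\mathrm{tr}(P_{\mathcal Z}A).$$
If $A$ is a shift of $BB^{\mathrm T}$, this is the amount by which $\|B-P_{\mathcal Z}B\|_{\mathrm F}^2$ exceeds its minimum.

An algorithm receives an orthonormal basis $X$ of a subspace $\mathcal X$ with error $\tau$, and a number $\eta\in(0,1/8]$. It accesses $A$ only through products with vectors, and must return a subspace with error at most $\eta^2\tau$. A *round* is a set of products whose arguments are chosen before any of their results is seen.

For $i,j\le k$ define
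$$g_i=\lambda_i-1,\qquad \gamma_i=\operatorname{arccosh}\lambda_i,\qquad s_i=\sqrt{\frac{\lambda_i-1}{\lambda_i+1}}=\tanh\frac{\gamma_i}2,$$
$$d_{ij}=\Big|\log\frac{g_i}{g_j}\Big|,\qquad L_{ij}=\log_+\frac1{\eta+d_{ij}} .$$
Our answer involves the two quantities
$$N=\sum_{i=1}^k\frac1{s_i}+\max_{j\le k}\frac1{\gamma_j}\sum_{i=1}^kL_{ij},\qquad D=\frac1{s_k}+\frac{\log(1/\eta)}{\gamma_k}.\tag{1}$$
They satisfy $D\le N\le kD$.

### 1.2. Contributions

We show that refinement costs $\Theta(N)$ products and $\Theta(D)$ rounds, in the worst case over the dimension and the unwanted spectrum. This holds whenever $0<\tau\le c_0\eta^2s_k^2/k$, for an absolute constant $c_0$.

The upper bound comes from a deterministic packing procedure. It moves the Ritz values of $\mathcal X$ apart by a rank-$k$ update and starts Lanczos from a weighted sum of the Ritz vectors. Separating eigenvalues by a perturbation is the idea of [6, 9]. What is new here is that a perturbation supported on $\mathcal X$ may be as large as a fraction of order $\eta$ of the gaps $g_i$, however small the target error is. The resulting bound involves neither $n$ nor the smallest gap between wanted eigenvalues.

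The lower bound holds for every list of wanted eigenvalues. Its proof associates with an arbitrary algorithm a matrix polynomial that is unitary on the unit circle, and estimates its determinant. In particular, a method that spends $k$ products per round uses $\Omega(kD)$ products, which can exceed the optimum by a factor of order $k$.

We also explain the difficulty noted in [8]. If the matrix may not be updated, no packing procedure has a cost that stays bounded as two wanted eigenvalues approach each other.

### 1.3. Organization and notation

Section 2 collects properties of the trace error, and Section 3 describes the algorithm. Section 4 contains the main results and their proofs. Examples are given in Section 5 and concluding remarks in Section 6.

We write $P_{\mathcal Z}$ for the orthogonal projector onto $\mathcal Z$, and $P_{\mathcal Z}^\perp=I-P_{\mathcal Z}$. The wanted unit eigenvectors are $q_1,\dots,q_k$, and $\mathcal Q$ is their span. The Chebyshev polynomial of degree $m$ is $T_m$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\log_+=\max(\log,0)$, and $C$ is an absolute constant that may change from line to line.

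## 2. Properties of the Trace Error

The two propositions in this section apply to any symmetric matrix $A$.

**PROPOSITION 2.1.** *Let $\lambda_k>\mu\ge\lambda_{k+1}$, and write $A-\mu I=M_+-M_-$ for the splitting into positive and negative parts. Then*
$$\mathrm{err}_A(\mathcal Z)=\|M_+^{1/2}P_{\mathcal Z}^\perp\|_{\mathrm F}^2+\|M_-^{1/2}P_{\mathcal Z}\|_{\mathrm F}^2,\qquad \|P_{\mathcal Z}-P_{\mathcal Q}\|^2\le\frac{\mathrm{err}_A(\mathcal Z)}{\lambda_k-\mu}.\tag{2}$$
*If $\mathcal Z$ is spanned by vectors $q_i+e_i$ with $e_i\perp\mathcal Q$, and $\mathcal E=\sum_ie_i^{\mathrm T}(\lambda_iI-A)e_i$, then*
$$\Big(1-\frac{\mathrm{err}_A(\mathcal Z)}{\lambda_k-\mu}\Big)\mathcal E\le\mathrm{err}_A(\mathcal Z)\le\mathcal E.\tag{3}$$

*Proof.* We have $\mathrm{err}_A(\mathcal Z)=\mathrm{tr}\,M_+-\mathrm{tr}\,P_{\mathcal Z}(M_+-M_-)$, which is the identity in (2). The inequality follows from $\|P_{\mathcal Z}-P_{\mathcal Q}\|=\|P_{\mathcal Q}P_{\mathcal Z}^\perp\|$.

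Let $E=[e_1,\dots,e_k]$ and $\Pi=(I+E^{\mathrm T}E)^{-1}$. The two terms in (2) equal $\sum_i(\lambda_i-\mu)(E^{\mathrm T}E\,\Pi)_{ii}$ and $\mathrm{tr}(\Pi E^{\mathrm T}M_-E)$. Since $(1-\|P_{\mathcal Z}-P_{\mathcal Q}\|^2)I\preceq\Pi\preceq I$, we obtain (3). □

The next proposition shows that near a warm start the error almost separates over the columns. Let $X=[x_1,\dots,x_k]$ be orthonormal with $X^{\mathrm T}AX=\Theta=\mathrm{diag}(\theta_i)$, and let $A_\perp$ be the compression of $A$ to $\mathcal X^\perp$. For matrices $E$ with columns $e_i\in\mathcal X^\perp$, put
$$\|E\|_\Theta^2=\sum_ie_i^{\mathrm T}(\theta_iI-A_\perp)e_i .$$
Let $E^*$ have the columns $e_i^*=(\theta_iI-A_\perp)^{-1}P_{\mathcal X}^\perp Ax_i$, and let $\sigma=\|E^*\|_\Theta^2$. These columns are corrections of Jacobi-Davidson type [16].

**PROPOSITION 2.2.** *Suppose that $A_\perp\preceq\mu I$, that $\psi=\min_i\theta_i-\mu>0$, and that $\tau=\mathrm{err}_A(\mathcal X)\le\psi/1000$. Then:*

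*(a) $\tau/2\le\sigma\le2\tau$.*

*(b) Every subspace with error at most $\tau$ equals $\mathrm{range}(X+E)$ for some $E$ with $\|E\|_\Theta\le3\sqrt\sigma$.*

*(c) If $\|E\|_\Theta\le3\sqrt\sigma$, then $\big|\mathrm{err}_A(\mathrm{range}(X+E))-\|E-E^*\|_\Theta^2\big|\le270\,\sigma^2/\psi$.*

*Proof.* Let $F(E)=\tau-\mathrm{err}_A(\mathrm{range}(X+E))$ and $\Pi=(I+E^{\mathrm T}E)^{-1}$. Expanding the trace gives
$$F(E)=\mathrm{tr}\,\Pi E^{\mathrm T}\big(2P_{\mathcal X}^\perp AX-E\Theta+A_\perp E\big)=\langle E\Pi,\,2E^*-E\rangle_\Theta .$$
We can write
$$\|E\|_\Theta^2=\|E(\Theta-\mu I)^{1/2}\|_{\mathrm F}^2+\|(\mu I-A_\perp)^{1/2}E\|_{\mathrm F}^2\ge\psi\|E\|^2 .$$
The matrix $E-E\Pi$ equals both $(I-(I+EE^{\mathrm T})^{-1})E$ and $E(I-\Pi)$. Using the first form in the first term and the second form in the second, we get $\|E-E\Pi\|_\Theta\le\|E\|^2\|E\|_\Theta$. Hence
$$\big|F(E)-\sigma+\|E-E^*\|_\Theta^2\big|\le\|E\|^2\,\|E\|_\Theta\,\|2E^*-E\|_\Theta.\tag{4}$$

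By the minimax principle, $\lambda_{k+1}\le\mu$ and $\lambda_k\ge\mu+\psi$. By (2), a subspace $\mathcal Z$ with error at most $\tau$ therefore satisfies $\|P_{\mathcal Z}-P_{\mathcal X}\|\le1/5$. So it is $\mathrm{range}(X+E)$ with $\|E\|^2\le1/24$. Inserting $F(E)\ge0$ in (4) gives $23\|E\|_\Theta\le50\sqrt\sigma$, which proves (b).

On the ball $\|E\|_\Theta\le3\sqrt\sigma$, the right side of (4) is at most $135\sigma^2/\psi$. This ball contains $E^*$, and by (b) it contains the maximizer of $F$. Thus $|\tau-\sigma|\le135\sigma^2/\psi$, and (c) follows.

For (a), we may assume $\sigma>0$. Apply (4) to $E=\alpha E^*$ with $\alpha=\min\{1,(\psi/(10\sigma))^{1/2}\}$. This gives $\tau\ge F(E)\ge0.9\,\alpha\sigma$. If $\alpha<1$, then $\tau\ge0.09\psi$, contrary to the hypothesis. So $\sigma\le\tau/0.9$, and consequently $\tau\le\sigma+135\sigma^2/\psi\le2\sigma$. □

## 3. A Packed Lanczos Method

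Let $(\theta_i,x_i)$, with $\theta_1\ge\dots\ge\theta_k>1$, be the Ritz pairs of $A$ in $\mathcal X$. We describe how to pack the vectors $x_i$ with indices in a set $\mathcal I\subset\{1,\dots,k\}$.

Put $h=\eta/10$ and divide the real line into cells $[ah,(a+1)h)$, $a\in\mathbb Z$. Suppose that cell $a$ contains $m$ of the numbers $\log(\theta_i-1)$, $i\in\mathcal I$. We replace them, preserving the order of the indices, by
$$\log(\hat\theta_i-1)=\Big(a+1+\frac{l}{2m}\Big)h,\qquad l=1,\dots,m.\tag{5}$$
The new numbers are at least $h/(2k)$ apart, and those from different cells are at least $h/2$ apart. Each number increases by at most $3h/2$, so
$$0\le\hat\theta_i-\theta_i\le\tfrac{\eta}{6}(\theta_i-1).\tag{6}$$

Let $\mathcal X_{\mathcal I}=\mathrm{span}\{x_i:i\in\mathcal I\}$, and let $\kappa_i$ be the number of indices in $\mathcal I$ that are at least $i$. Define
$$\tilde A_{\mathcal I}=\text{the compression of }\ A+\sum_{i\in\mathcal I}(\hat\theta_i-\theta_i)x_ix_i^{\mathrm T}\ \text{ to }\ \mathcal X_{\mathcal I}\oplus\mathcal X^\perp,\qquad v_{\mathcal I}=\sum_{i\in\mathcal I}\frac{x_i}{\kappa_i}.\tag{7}$$
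A product with $\tilde A_{\mathcal I}$ costs one product with $A$ and $O(nk)$ further operations. When $\mathcal I=\{1,\dots,k\}$ no compression occurs, and $\tilde A_{\mathcal I}$ is a rank-$k$ update of $A$.

> **Algorithm 1: Packed Lanczos**
>
> Input $X$, $\eta$, a number of runs $b\le k$, and a run length $p$.
>
> Compute $AX$ and the Ritz pairs $(\theta_i,x_i)$.
>
> **for** each residue class $\mathcal I$ of $\{1,\dots,k\}$ modulo $b$, independently, **do**
>
> - Form $\tilde A_{\mathcal I}$ and $v_{\mathcal I}$ by (5) and (7).
> - Run $p$ Lanczos steps on $\tilde A_{\mathcal I}$ from $v_{\mathcal I}$.
> - Let $\mathcal Z_{\mathcal I}$ be the span of the $|\mathcal I|$ leading Ritz vectors.
>
> Return $\mathcal Z=\sum_{\mathcal I}\mathcal Z_{\mathcal I}$.

The algorithm uses at most $k+bp$ products, in $\lceil k/b\rceil+p$ rounds of at most $b$ products each.

**PROPOSITION 3.1.** *Let $\tau=\mathrm{err}_A(\mathcal X)$. Then $\lambda_i-\tau\le\theta_i\le\lambda_i$, $A_\perp\preceq(1+\tau)I$ and $\tilde A_{\mathcal I}\succeq-I$. Moreover, the trace error $\tau_{\mathcal I}$ of $\mathcal X_{\mathcal I}$ for $\tilde A_{\mathcal I}$ is at most $\tau$.*

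*Proof.* The first claim follows from interlacing, the second from (2) with $\mu=1$, and the third from (6).

Let $\mathcal Y\subset\mathcal X_{\mathcal I}\oplus\mathcal X^\perp$ have dimension $|\mathcal I|$. Adjoining the vectors $x_i$, $i\notin\mathcal I$, shows that $\mathrm{tr}(P_{\mathcal Y}A)\le\tau+\sum_{i\in\mathcal I}\theta_i$. The update adds at most $\sum_{i\in\mathcal I}(\hat\theta_i-\theta_i)$ to this trace. □

## 4. Complexity Analysis

We state the three main results first. All arithmetic is exact.

**THEOREM 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\eta\le1/8$ and $1\le b\le k$, and suppose that*
$$\tau=\mathrm{err}_A(\mathcal X)\le c_0\,\eta^2s_k^2/k.\tag{8}$$
*If $p\ge C_0(N/b+D)$, then Algorithm 1 returns a $k$-dimensional subspace with $\mathrm{err}_A(\mathcal Z)\le\eta^2\tau$.*

Thus $b=1$ gives a single Lanczos run with $O(N)$ products. The choice $b=\lceil N/D\rceil$ gives $O(N)$ products and $O(D)$ rounds simultaneously.

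For the lower bounds, we fix $\lambda_1,\dots,\lambda_k$ and $\tau$, and reveal them to the algorithm. An *instance* is a pair $(A,X)$ as in Subsection 1.1 with these wanted eigenvalues and this error. Algorithms may be adaptive and randomized.

**THEOREM 4.2.** *Let $0<\eta\le1/8$ and $0<\tau\le s_k^2/10$. Fix integers $t$ and $r$ such that $t<N/10$ or $r<D/4$. For all sufficiently large $n$, every algorithm that uses at most $t$ products in at most $r$ rounds has an instance on which it reaches the error $\eta^2\tau$ with probability less than $1/2$.*

The last theorem concerns Krylov subspaces of $A$ itself. It includes $\eta=1$, where we only ask to recover the accuracy that was given.

**THEOREM 4.3.** *Let $0<\eta\le1$ and $0<\tau\le s_k^2/10$. Call $v$ a packing if $\mathcal K_p(A,v)$ contains a $k$-dimensional subspace with error at most $\eta^2\tau$.*

*If two wanted eigenvalues coincide, no packing exists. If they are distinct, suppose that for some $j$*
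$$t_0+p<\frac1{\gamma_j}\Big(\log\frac1{2\eta}+\sum_{i\ne j}\log\frac{s_i+s_j}{|s_i-s_j|}\Big).\tag{9}$$
*Then for all sufficiently large $n$, every algorithm that uses at most $t_0$ products has an instance on which it finds a packing with probability less than $1/2$.*

Theorem 4.1 is proved in Subsections 4.1 and 4.2. Subsection 4.3 reduces arbitrary algorithms to polynomial ones, and Subsections 4.4 and 4.5 prove the two lower bounds.

### 4.1. A Single Lanczos Run

Let $N_{\mathcal I}$ be the quantity $N$ in (1) formed from the eigenvalues $\lambda_i$, $i\in\mathcal I$.

**LEMMA 4.4.** *If (8) holds with $c_0$ small enough and $p\ge CN_{\mathcal I}$, then the trace error of $\mathcal Z_{\mathcal I}$ for $\tilde A_{\mathcal I}$ is at most $\eta^2\tau_{\mathcal I}/100$.*

*Proof.* We relabel $\mathcal I$ as $\{1,\dots,k\}$, which preserves (8), and drop the subscript from $\tilde A$, $v$, $\mathcal X$ and $N$. Write $\tilde\tau=\tau_{\mathcal I}$ and $\mu=1+\tau$. Let $(\tilde\lambda_i,\tilde q_i)$ be the $k$ leading eigenpairs of $\tilde A$. By Proposition 3.1, $\hat\theta_i\le\tilde\lambda_i\le\hat\theta_i+\tau$, and the remaining eigenvalues lie in $[-1,\mu]$.

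Put
$$\tilde g_i=\tilde\lambda_i-\mu,\qquad \psi_i=\hat\theta_i-\mu,\qquad \tilde d_{ij}=|\log(\tilde g_i/\tilde g_j)|.$$
For small $c_0$, both $\log\tilde g_i$ and $\log\psi_i$ are within $h/(8k)$ of $\log(\hat\theta_i-1)$. Hence $\tilde d_{ij}$ is at least half the distance between the corresponding numbers in (5). In addition,
$$|\log(\tilde g_i/g_i)|\le2h,\qquad |\tilde g_j-\psi_i|\ge\frac{h|i-j|}{8k}\,\psi_i .\tag{10}$$

*Step 1: the starting vector sees every wanted eigenvector.* Write $\tilde A-\mu I=M_+-M_-$ and $\Psi=\mathrm{diag}(\psi_i)$. Decompose $\tilde q_j=Xy+w$ with $w\perp\mathcal X$. Since $M_-\tilde q_j=0$, the eigenvalue equation gives
$$(\tilde g_jI-\Psi)y=X^{\mathrm T}M_+w+X^{\mathrm T}M_-Xy .$$
From (2) we have
$$\|w\|^2\le\tau/\tilde g_j,\qquad \|M_+^{1/2}w\|\le\sqrt\tau\,\|w\|,\qquad \|X^{\mathrm T}M_-X\|\le\tau .$$
The last bound also gives $X^{\mathrm T}M_+X\preceq2\Psi$. Therefore $\|\Psi^{-1/2}(\tilde g_jI-\Psi)y\|\le3\tau/\sqrt{\psi_k}$. By (10) and (8),
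$$\sum_{i\ne j}(i-j)^2y_i^2\le\Big(\frac{24k\tau}{h\psi_k}\Big)^2\le10^{-3},\qquad |y_j|\ge0.9 .$$
Now $\kappa_j/\kappa_i\le|i-j|\,(|i-j|^{-1}+\kappa_i^{-1})$. The Cauchy-Schwarz inequality gives $\sum_{i\ne j}(\kappa_j/\kappa_i)|y_i|\le0.1$, so
$$|\tilde q_j^{\mathrm T}v|\ge\frac1{2\kappa_j}.\tag{11}$$

*Step 2: reduction to an interpolation problem.* Suppose that for each $j$ there is a polynomial $\ell_j$ of degree less than $p$ such that
$$|\ell_j|\le1\text{ on }[-1,\mu],\qquad \ell_j(\tilde\lambda_i)=0\ \ (i\ne j),\qquad |\ell_j(\tilde\lambda_j)|\ge\frac{60\kappa_j^2}{\eta}\sqrt{\frac{\tilde g_j}{\tilde g_k}} .\tag{12}$$
Then $\mathcal K_p(\tilde A,v)$ contains the vectors
$$\tilde q_j+e_j=\frac{\ell_j(\tilde A)v}{\ell_j(\tilde\lambda_j)\,\tilde q_j^{\mathrm T}v},$$
where $e_j$ is orthogonal to all the $\tilde q_i$.

Let $v_\perp$ be the component of $v$ orthogonal to the $\tilde q_i$. Since $\|v\|^2<2$, (2) gives $\|v_\perp\|^2\le2\tilde\tau/\tilde g_k$ and $v^{\mathrm T}M_-v\le2\tilde\tau$. With (11) and (12) we obtain
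$$e_j^{\mathrm T}(\tilde\lambda_jI-\tilde A)e_j\le\frac{4\kappa_j^2}{\ell_j(\tilde\lambda_j)^2}\cdot\frac{4\tilde g_j}{\tilde g_k}\,\tilde\tau\le\frac{\eta^2\tilde\tau}{225\,\kappa_j^2}.$$
The sum over $j$ is below $\eta^2\tilde\tau/100$. The leading Ritz space minimizes the trace error within the Krylov subspace, so the lemma follows from (3). It remains to construct the $\ell_j$.

*Step 3: one factor for each eigenvalue.* Let $\chi$ be the increasing affine map of $[-1,\mu]$ onto $[-1,1]$. Then $\chi(\tilde\lambda_i)\ge1+g_i/2$. By concavity, $\operatorname{arccosh}\chi(\tilde\lambda_i)\ge\gamma_i/2$. Define
$$m_i=\lceil4/\gamma_i\rceil\le3/s_i,\qquad U_i=T_{m_i}\circ\chi-1,\qquad \phi_i=1-\frac{U_i^2}{U_i(\tilde\lambda_i)^2}.$$
Since $U_i(\tilde\lambda_i)\ge\cosh2-1>2$, we have $0\le\phi_i\le1$ on $[-1,\mu]$. Also $\phi_i(\tilde\lambda_i)=0$.

As a polynomial in $x-\mu$, $U_i$ has nonnegative coefficients and no constant term. Thus $U_i(x)/(x-\mu)$ is nondecreasing for $x>\mu$, which gives $|\phi_i(\tilde\lambda_j)|\ge1-e^{-\tilde d_{ij}}$. Consequently,
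$$-\log|\phi_i(\tilde\lambda_j)|\le\log_+(1/\tilde d_{ij})+2e^{-\tilde d_{ij}} .$$

By (10), $|\tilde d_{ij}-d_{ij}|\le4h$. If $i$ and $j$ come from different cells, then $\tilde d_{ij}\ge h/4$, and so $\eta+d_{ij}\le57\tilde d_{ij}$. Hence $\log_+(1/\tilde d_{ij})\le L_{ij}+\log57$, and the left side vanishes when $d_{ij}\ge2$.

Next let $j$ be the $l$-th of $m$ indices in its cell. The product over the other indices of that cell satisfies
$$\prod_i\tilde d_{ij}\ge\Big(\frac h{4m}\Big)^{m-1}(l-1)!\,(m-l)!\ge\Big(\frac h{8e}\Big)^{m-1}.$$
Here we used $\binom{m-1}{l-1}\le2^{m-1}$ and $(m-1)!\ge(m/e)^{m-1}$. For these indices $\tilde d_{ij}<1$, $d_{ij}\le\eta$ and $L_{ij}\ge\log(1/(2\eta))$. Combining the two cases, we find
$$-\sum_{i\ne j}\log|\phi_i(\tilde\lambda_j)|\le\sum_{i\ne j}L_{ij}+C\sum_ie^{-d_{ij}} .\tag{13}$$

*Step 4: the degree.* Let $S=\sum_i1/s_i$. We have $s_j\le\gamma_j/2$ and $e^{-d_{ij}}\le s_j/s_i$. Together with $g_i=2\sinh^2(\gamma_i/2)$, this gives
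$$\sum_ie^{-d_{ij}}\le\frac{\gamma_jS}2,\qquad 1\le\kappa_j\le s_jS\le\frac{\gamma_jS}2,\qquad \log\frac{g_j}{g_k}=\int_{\gamma_k}^{\gamma_j}\coth\frac\gamma2\,d\gamma\le\gamma_jS .$$
Take $\ell_j=(T_M\circ\chi)\prod_{i\ne j}\phi_i$. It has the first two properties in (12), and its degree is at most $M+6S$.

We have $T_M(\chi(\tilde\lambda_j))\ge\frac12e^{M\gamma_j/2}$ and $L_{jj}=\log(1/\eta)$. By (13) and the last display, the third property holds as soon as
$$M\gamma_j/2\ge\sum_iL_{ij}+C\gamma_jS .$$
A value $M=O(N)$ satisfies this for all $j$. □

### 4.2. Convergence of Algorithm 1

*Proof of Theorem 4.1.* Let $\mathcal I$ be a residue class modulo $b$. The sequence $1/s_i$ is nondecreasing. So each of its terms in $\mathcal I$, except the last, is at most the mean of the next $b$ terms.

Similarly, $L_{ij}$ is nonincreasing as $i$ moves away from $j$. For distinct $i,j\in\mathcal I$, it is therefore at most the mean of the $b$ consecutive terms that begin at $i$ and run towards $j$. It follows that $N_{\mathcal I}\le N/b+D$, and Lemma 4.4 applies to every run.

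Set $\mu=1+\tau$ and $\psi=\theta_k-\mu\ge g_k/2$. By Proposition 3.1 and (8), Proposition 2.2 applies to $(A,X)$ and to each pair $(\tilde A_{\mathcal I},\mathcal X_{\mathcal I})$. We choose $c_0$ so small that $270\sigma/\psi\le\eta^2/50$.

All these pairs have the same compression $A_\perp$ and the same residual columns $P_{\mathcal X}^\perp Ax_i$. The corrections for $\tilde A_{\mathcal I}$ are thus
$$\hat e_i^*=(\hat\theta_iI-A_\perp)^{-1}P_{\mathcal X}^\perp Ax_i=e_i^*-(\hat\theta_i-\theta_i)(\hat\theta_iI-A_\perp)^{-1}e_i^* .$$
By (6), $\|\hat E^*-E^*\|_\Theta\le(\eta/5)\sqrt\sigma$.

Let $\sigma_{\mathcal I}$ be the contribution of the columns in $\mathcal I$ to $\sigma$. Passing from $\theta_i$ to $\hat\theta_i$ decreases this quantity and increases the norm $\|\cdot\|_\Theta$. Lemma 4.4 and Proposition 2.2 then show that $\mathcal Z_{\mathcal I}$ is spanned by vectors $x_i+e_i$, $i\in\mathcal I$, with
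$$\|E_{\mathcal I}-\hat E^*_{\mathcal I}\|_\Theta^2\le\frac{\eta^2\sigma_{\mathcal I}}{50}+\frac{270\sigma_{\mathcal I}^2}{\psi}\le\frac{\eta^2\sigma_{\mathcal I}}{25}.$$
Summing over the classes gives $\mathcal Z=\mathrm{range}(X+E)$ with $\|E-E^*\|_\Theta\le(2\eta/5)\sqrt\sigma$. By Proposition 2.2 applied to $A$,
$$\mathrm{err}_A(\mathcal Z)\le\Big(\frac4{25}+\frac1{50}\Big)\eta^2\sigma\le\eta^2\tau .\qquad\square$$

### 4.3. Reduction to Polynomial Algorithms

The reduction below is a random rotation argument of the kind used in [3, 15].

Fix $t$, and fix an instance $(A_0,X)$ on a finite-dimensional space $\mathcal M$. Extend $A_0$ to an $n\times n$ matrix $A$ by a diagonal block that takes $t+1$ fixed distinct values in $[-1,1]$, with multiplicities differing by at most one. The algorithm receives the instance $(U^{\mathrm T}AU,U^{\mathrm T}X)$, where $U$ is a Haar orthogonal matrix. We describe its vectors by their images under $U$.

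Let $\nu_1,\dots,\nu_{t+k}$ be independent standard Gaussian vectors in $\mathbb R^n$, and put
$$\mathcal G_l=\mathrm{span}\{A^a\nu_i:0\le a\le l,\ i\le t+k\},\qquad \epsilon_n=\|P_{\mathcal M}P_{\mathcal G_t}\| .$$

**LEMMA 4.5.** *As $n\to\infty$, $\epsilon_n\to0$ in probability. Moreover, consider an algorithm that makes $t'\le t$ products in $r$ rounds and returns at most $k$ vectors. Its run can be coupled with the $\nu_i$ so that the output lies in $\mathcal V_{t'}+\mathcal G_{t'}$, where*
$$\mathcal V_0=\mathcal X,\qquad \mathcal V_{l+1}=\mathcal V_l+\mathbb RA_0u_l\ \text{ for some }u_l\in\mathcal V_l,\qquad \mathcal V_{t'}\subset\sum_{a\le r}A_0^a\mathcal X .$$

*Proof.* The components in $\mathcal M$ of the generators of $\mathcal G_t$ have a distribution independent of $n$. The Gram matrix of their components in $\mathcal M^\perp$, divided by $n$, converges in probability to a block diagonal matrix. Its blocks are moment matrices of order $t+1$ of a measure on $t+1$ points, so the limit is positive definite. Hence $\epsilon_n\to0$.

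Fix the internal randomness of the algorithm. We reveal $U$ only on the span $\mathcal S$ of the input and of the queries and answers so far. Conditionally, $U$ is uniform among the orthogonal matrices with that restriction.

The component of a new query orthogonal to $\mathcal S$ is therefore mapped to a uniformly random direction in $(U\mathcal S)^\perp$. We generate this direction by projecting an unused $\nu_i$. Revealing an answer fixes $U^{\mathrm T}$ on one more vector, and preserves conditional uniformity. In each round we reveal all queries before the answers. The returned vectors are treated as unanswered queries.

By induction, query number $l+1$ has the form $u_l+w$. Here $w\in\mathcal G_l$, and $u_l$ lies in the space $\mathcal V$ reached at the start of the current round. Its answer is $A_0u_l+Aw$, which proves the assertions about $\mathcal V$. □

### 4.4. The General Lower Bound

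Let $H^2$ be the space of power series in $\xi$ with square-summable coefficients in $\mathbb R^k$. Let $Lf=(f-f(0))/\xi$ be the backward shift, and let $\mathbf u_i$ be the $i$-th coordinate vector of $\mathbb R^k$. Put
$$\zeta_i=e^{-\gamma_i}=\frac{1-s_i}{1+s_i},\qquad \rho_i(\zeta)=\frac{|\zeta-\zeta_i|}{1-\zeta\zeta_i}.$$
Then
$$\rho_i(\zeta_j)=\frac{|s_i-s_j|}{s_i+s_j}\le\frac12\Big|\log\frac{s_i}{s_j}\Big|\le\frac{d_{ij}}4 .\tag{14}$$

**LEMMA 4.6.** *Let $\{0\}=K_0\subset K_1\subset\dots\subset K_t=K$ be subspaces of $H^2$ with $\dim K_{l+1}\le\dim K_l+1$ and $LK_{l+1}\subset K_l$. Let $\delta_i$ be the distance from the unit vector $\sqrt{1-\zeta_i^2}\,(1-\zeta_i\xi)^{-1}\mathbf u_i$ to $K$. Then for $0<\zeta<1$,*
$$t\log\frac1\zeta\ge\sum_{i=1}^k\log\frac{1+\delta_i\rho_i(\zeta)}{\delta_i+\rho_i(\zeta)} .\tag{15}$$
*In particular,*
$$t\ge\sum_{i=1}^k\frac{1-\delta_i}{1+\delta_i}\cdot\frac1{s_i}.\tag{16}$$

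*Proof.* We construct matrix polynomials $B_l$, unitary on the unit circle, with $K_l^\perp=B_lH^2$ and $\det B_l=\xi^{\dim K_l}$. They are Blaschke-Potapov products [12].

Start with $B_0=I$, and keep $B_{l+1}=B_l$ if $K_{l+1}=K_l$. Otherwise take a unit vector $w\in K_{l+1}$ orthogonal to $K_l$, and write $w=B_lf$. Since $Lw\in K_l$, the vector $w$ is orthogonal to $\xi B_lH^2$. Thus $f$ is a constant unit vector, and we set
$$B_{l+1}=B_l\,(I-ff^{\mathrm T}+\xi ff^{\mathrm T}).$$

Let $B=B_t$. The projection of $(1-\zeta_i\xi)^{-1}\mathbf u_i$ onto $BH^2$ is $(1-\zeta_i\xi)^{-1}B(\xi)B(\zeta_i)^{\mathrm T}\mathbf u_i$. Hence $\delta_i$ is the norm of row $i$ of $B(\zeta_i)$.

For a unit vector $a$, the scalar function $\mathbf u_i^{\mathrm T}B(\xi)a$ is bounded by one in the unit disc. The Schwarz-Pick lemma therefore bounds the norm of row $i$ of $B(\zeta)$ by $(\delta_i+\rho_i(\zeta))/(1+\delta_i\rho_i(\zeta))$. By Hadamard's inequality, the product of these bounds is at least $|\det B(\zeta)|\ge\zeta^t$. This is (15).

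Finally, put $\zeta=(1-s)/(1+s)$, divide (15) by $2s$, and let $s\to0$. Since $1-\rho_i(\zeta)\sim2s/s_i$, we obtain (16). □

*Proof of Theorem 4.2.* The hard instance consists of $k$ tridiagonal chains, similar to the classical example for gradient methods [11].

Choose weights $w_i\ge0$ with sum one, and set $\tau_i=w_i\tau$. Take $m>t+1$ so large that $\zeta_k^{2m}\le\eta^2/2$. Let $J_i$ be the $m\times m$ tridiagonal matrix with off-diagonal entries $1/2$ and diagonal $(1/2,0,\dots,0,\zeta_i/2)$. With $\mathbf e$ the first coordinate vector of $\mathbb R^m$, put
$$A_0=\bigoplus_{i=1}^k\begin{pmatrix}\lambda_i-\tau_i&\beta_i\mathbf e^{\mathrm T}\\ \beta_i\mathbf e&J_i\end{pmatrix},\qquad \beta_i^2=\frac{\tau_i(1-\zeta_i)}{2\zeta_i}.$$
Let $x_i$ be the first coordinate vector of block $i$.

Substitution shows that block $i$ has the eigenvalue $\lambda_i$, with eigenvector
$$(1,\ a_i,\ a_i\zeta_i,\ \dots,\ a_i\zeta_i^{m-1}),\qquad a_i^2=\frac{2\zeta_i\tau_i}{1-\zeta_i},$$
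where $a_i,\beta_i\ge0$. Its other eigenvalues are at most $1$, by interlacing and $J_i\preceq I$. They are at least $-1$, because $J_i+I\succeq\mathbf e\mathbf e^{\mathrm T}$ and $\beta_i^2\le\tau_i\lambda_i\le\lambda_i+1-\tau_i$. So $(A_0,X)$ is an instance with error $\tau$. We also note that
$$\frac{g_ia_i^2}{1-\zeta_i^2}=\frac{\tau_i}{1+\zeta_i}\in[\tau_i/2,\ \tau_i].\tag{17}$$
As $\tau\le g_k/20$, the displayed eigenvector has squared norm at most $21/20$.

Identify the $km$ chain coordinates with the polynomials of degree less than $m$ in $H^2$. The spaces of Lemma 4.5 are then $\mathcal V_l=\mathcal X\oplus K_l$, where $K_l$ consists of polynomials of degree less than $l$.

If $u_l$ has chain part $f\in K_l$, the chain part of $A_0u_l$ is $(\xi f+Lf)/2$ plus a constant. Its image under $L$ is $(f+L^2f)/2$, which lies in $K_l$ by induction. Thus Lemma 4.6 applies. In addition, the elements of $K$ have degree less than $r$.

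For $y\in\mathcal M$ and $z\in\mathcal G_t$ we have $\|y-z\|^2\ge(1-\epsilon_n^2)\|y\|^2$. Using (2) with $\mu=1$, and then (17), we find that the output satisfies
$$\mathrm{err}_A(\mathcal Z)\ge(1-\epsilon_n^2)\sum_ig_i\,\mathrm{dist}(q_i,\mathcal V_t)^2\ge(1-\epsilon_n^2)\,\frac{10\tau}{21}\sum_iw_i(\delta_i^2-\zeta_i^{2m}).$$
Hence, outside an event whose probability tends to zero uniformly over algorithms, success implies
$$\sum_iw_i\delta_i^2\le3\eta^2.\tag{18}$$

Write $N=S+S'$ for the two terms in (1). We make three choices of weights.

(i) Take $w_i=1/(s_iS)$. Since $(1-\delta)/(1+\delta)\ge1-2\delta$, (16) and (18) give $t\ge S(1-2\sqrt3\,\eta)\ge S/2$.

(ii) Let $j$ attain the maximum defining $S'$, and take $w_i$ proportional to $L_{ij}$. By (18), the indices with $\delta_i\le2\eta$ have total weight at least $1/4$. For such an index with $L_{ij}>0$, (14) and $\eta\le1/8$ give
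$$\delta_i+\rho_i(\zeta_j)\le2\eta+d_{ij}/4\le\sqrt{\eta+d_{ij}} .$$
All terms in (15) are nonnegative. Taking $\zeta=\zeta_j$ yields $t\gamma_j\ge\frac18\sum_iL_{ij}$, that is, $t\ge S'/8$.

(iii) Take $w_k=1$. The degree bound on $K$ gives $\zeta_k^r\le\delta_k\le2\eta$. Thus $r\ge1$ and $r\ge\log(1/(2\eta))/\gamma_k$. Since $1/s_k\le1+2/\gamma_k$ and $\eta\le1/8$, it follows that $r\ge D/4$.

If $t<N/10$, the conclusion of (i) or of (ii) fails. If $r<D/4$, that of (iii) fails. For the corresponding weights, the probability of success on the rotated instance tends to zero. Fixing a suitable rotation completes the proof. □

### 4.5. Packing Without an Update

*Proof of Theorem 4.3.* If a wanted eigenvalue is multiple, it has an eigenvector orthogonal to $v$, and hence to $\mathcal K_p(A,v)$. By (2), every $k$-dimensional subspace of $\mathcal K_p(A,v)$ then has error at least $g_k>\tau$.

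Now let the wanted eigenvalues be distinct, and put $t=t_0+p$. Let $\omega$ be the image, under $\xi\mapsto(\xi+\xi^{-1})/2$, of the Poisson measure of the unit circle at $\zeta_j$. Let $(\mu_l,\omega_l)$ be the nodes and weights of its Gauss quadrature rule with $t+1$ nodes.

Take $A_0$ diagonal, with the entries $\lambda_i$ and $\mu_l$. Let $x_i=q_i$ for $i\ne j$. Give $x_j$ the coordinate $\sqrt{\tau\omega_l/(\lambda_j-\mu_l)}$ at each node $\mu_l$, and complete it to a unit vector by a positive multiple of $q_j$. This is an instance with error $\tau$, to which we apply Lemma 4.5.

Suppose that the output $v$ is a packing. By (2), the subspace it provides has a basis $q_i+e_i$ with $e_i\perp\mathcal Q$. In particular, $q_i^{\mathrm T}v\ne0$ for every $i$. So $q_j+e_j=\ell(A)v$ for a polynomial $\ell$ of degree less than $p$ that vanishes at all $\lambda_i$ with $i\ne j$.

By Lemma 4.5, $v$ is a sum $\sum_if_i(A)x_i$ with $\deg f_i\le t_0$, plus an element of $\mathcal G_{t_0}$. Therefore
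$$q_j+e_j=f(A)x_j+z,\qquad f=\ell f_j,\qquad z\in\mathcal G_t .$$
The left side has norm at most $2$. Hence $\|P_{\mathcal M}z\|=O(\epsilon_n)$, where implied constants may now depend on the fixed instance. Comparing components in $\mathcal M$, and using (3) and the exactness of the quadrature rule, we obtain
$$f(\lambda_j)\ge1-O(\epsilon_n),\qquad \Big(\int f^2\,d\omega\Big)^{1/2}\le\sqrt{20/19}\;\eta+O(\epsilon_n).$$

The polynomial $\xi^tf((\xi+\xi^{-1})/2)$ vanishes at each $\zeta_i$, $i\ne j$. Divide it by the corresponding Blaschke factors, and apply the Poisson formula at $\zeta_j$. This gives
$$\zeta_j^t\,|f(\lambda_j)|\le\Big(\int f^2\,d\omega\Big)^{1/2}\prod_{i\ne j}\rho_i(\zeta_j).$$
For small $\epsilon_n$ we conclude that $\zeta_j^t\le2\eta\prod_{i\ne j}\rho_i(\zeta_j)$. By (14), this contradicts (9). So the probability of success tends to zero, and we fix a rotation as before. □

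### 4.6. Discussions on the Complexity Results

Condition (8) ties the attainable reduction to the accuracy of the warm start. Restarting removes this dependence on $\eta$ at a small cost.

**COROLLARY 4.7.** *If $\tau\le c_0s_k^2/(64k)$, then for every $\eta\in(0,1/8]$ the error $\eta^2\tau$ can be reached by $O(\log\log(1/\eta))$ calls of Algorithm 1, each with $O(N)$ products and $O(D)$ rounds.*

*Proof.* In call $l$, use the parameter $\max\{\eta,8^{-2^{l-1}}\}$, and stop after the first call in which it equals $\eta$. By induction, Theorem 4.1 verifies (8) for each call. Both $N$ and $D$ are nonincreasing in the parameter. □

The two terms of $N$ have different roles. The first charges each eigenvector once, according to its own gap, and does not depend on the target accuracy. In the second, two eigenvalues behave like a multiple eigenvalue when $d_{ij}\le\eta$. If the wanted eigenvalues are distinct, then $N\sim\log(1/\eta)/\gamma_k$ as $\eta\to0$. In that limit, further digits for the whole eigenspace cost the same order as further digits for its slowest eigenvector.

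## 5. Examples

We evaluate the bounds analytically for three spectra; no numerical experiments are reported. Let $0<\delta\le1/(3k)$ and $\ell=\log(1/\eta)$. In each case $\lambda_k=1+\delta$, so that $D$ has order $\ell/\sqrt\delta$.

| Wanted eigenvalues | Order of $N$ | Order of $kD$ |
|---|---|---|
| All equal to $1+\delta$ | $k\ell/\sqrt\delta$ | $k\ell/\sqrt\delta$ |
| $1+\delta,\ 1+2\delta,\ \dots,\ 1+k\delta$ | $(\sqrt k+\ell)/\sqrt\delta$ | $k\ell/\sqrt\delta$ |
| $1+\delta$, and the rest equally spaced in $[2,3]$ | $k+\ell/\sqrt\delta$ | $k\ell/\sqrt\delta$ |

The last two rows use the estimate $\sum_{a\ne a_0}\log_+(1/|\log(a/a_0)|)=O(a_0)$, where $a$ and $a_0$ are positive integers.

In the first row, no Krylov subspace of $A$ itself suffices, yet under (8) one packed run matches the best possible block method up to a constant. In the other two rows, packing saves an unbounded factor over every method that spends $k$ products per round.

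For comparison, the convergence factor proved in [8], applied to $A+I$, is $1-s_k^2$ when $\lambda_{k+1}=1$. That rate corresponds to order $k\ell/\delta$ products in all three cases.

## 6. Concluding Remarks

A sufficiently accurate warm start can be carried by one vector together with a rank-$k$ update, and the update cannot be omitted in general. Measured in products and rounds, neither warm starting nor concurrency then requires a block method: independent packed Lanczos runs are optimal in both measures, up to absolute constants.

The analysis assumes exact arithmetic and does not count storage or orthogonalization. Its optimality statements are worst-case over the unwanted spectrum. Block methods such as that of [8] may therefore remain preferable in practice. We have not determined whether the bound $O(N)$ persists under the weaker hypothesis that $\tau$ is a small constant multiple of $s_k^2$.
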